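\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}

\title{Adversarial Robustness of Random Deep Neural Networks\\
from a Single Gaussian Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An infinitely wide neural network with random weights is unlikely to change the label of an input $x_0\in\R^n$ under any perturbation whose $\ell^1$ norm is smaller than $\|x_0\|_2$ by a suitable logarithmic factor. De Palma, Kiani and Lloyd derived this fact from a theorem on Gaussian processes, whose proof combines the Borell--TIS inequality, Dudley's theorem, covering numbers of the $\ell^1$ ball and Rice's formula. We prove their theorem with one application of Slepian's inequality, which compares the process with a random linear function plus an independent offset. The same argument covers both parts of the theorem, and we include the short proof of Slepian's inequality itself. The certified $\ell^1$ radius grows by a factor of order $\ln n$, and its leading constant becomes optimal.
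\end{abstract}

\section{Introduction}\label{sec:intro}
The label that a deep neural network assigns to an image can often be changed by a perturbation too small to be seen \cite{szegedy,goodfellow}. Networks with random weights are a natural model in which to ask how large such a perturbation must be. When the hidden layers are infinitely wide, the output is a Gaussian process $\phi$ on the input space $\R^n$ and the label is its sign. The question is then how far the zero set of $\phi$ lies from a given input $x_0$.

De Palma, Kiani and Lloyd \cite[Theorem 1]{DKL} answered this question for every centered Gaussian process whose standard deviation at $x$ is at least $C\|x\|_2$ and whose increments have standard deviation at most $MC\|x-y\|_2$. The first part of their theorem says that, with probability at least $1-\delta$, the process has no zero in the $\ell^1$ ball around $x_0$ of radius
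\begin{equation}\label{eq:old}
\frac{\|x_0\|_2\,\delta\sqrt{\pi}}{M\left(12\sqrt{\ln 4n}+8\ln n\,\sqrt{\ln 2n}+2\sqrt{\pi}\right)}\,.
\end{equation}
The second part says the same of any fixed segment that starts at $x_0$ and has length $\pi\|x_0\|_2\,\delta/(2M+\pi)$. The two parts have separate proofs. For the ball, Ref.~\cite{DKL} conditions on $\phi(x_0)$, applies the Borell--TIS inequality, bounds the expected supremum with Dudley's theorem, and estimates the entropy integral through the covering numbers of the $\ell^1$ ball in two ranges of scales. For the segment, it normalizes the process, differentiates the kernel and applies Rice's formula.

We show that none of these steps is needed. The two hypotheses concern variances and increments, which are exactly the quantities compared by Slepian's inequality. A random linear function with slope $MC$ has increments at least as large as those of $\phi$, and an independent offset raises its variance to that of $\phi$. The resulting process is no more likely than $\phi$ to stay positive. It does stay positive whenever the offset beats the linear part, and this event is estimated with the density of one Gaussian variable. The full argument is in Section~\ref{sec:proof}. It recovers the stated length of the segment, and it replaces $12\sqrt{\ln 4n}+8\ln n\,\sqrt{\ln 2n}$ in \eqref{eq:old} with $2\sqrt{\ln 2n}$.

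\subsection{Related Works}
The theorem, its hypotheses and its application to neural networks are due to \cite{DKL}, whose proof is the only earlier one that we know of. The Borell--TIS inequality and Dudley's theorem had been used before to certify Gaussian process models in \cite{cardelli}. For the Gaussian limit of wide networks see \cite{neal,lee,yang}. The complementary problem of finding adversarial examples for random networks is studied in \cite{daniely,bartlett,montanari}, and the idea of explaining them through linear behavior goes back to \cite{goodfellow}. A global Lipschitz estimate does not yield the $\ell^1$ guarantee: for wide ReLU networks of fixed depth with outputs of order $\|x\|_2$, the $\ell^1$ Lipschitz constant is of order $\sqrt n$ \cite{dirksen}.

Our tools are classical. Slepian \cite{slepian} introduced his inequality to estimate the probability that a Gaussian process stays positive, and it is routinely used for that purpose (see, e.g., \cite{dembo}). Matching variances by adding a multiple of one independent Gaussian variable is also a standard device, found for instance in the proof of \cite[Corollary 3.14]{LT}. Our contribution is the observation that the comparison process \eqref{eq:h} reduces the whole theorem to these two ideas.

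\section{Setup}\label{sec:setup}
Let $\phi$ be a centered Gaussian process on $\R^n$, and write
\begin{equation}
K(x,y)=\E\,\phi(x)\,\phi(y)\,,\qquad d(x,y)^2=\E\left(\phi(x)-\phi(y)\right)^2\,.
\end{equation}
The function $d$ is the RKHS distance of \cite{DKL}. Our hypothesis is theirs: for some $C,M>0$,
\begin{equation}\label{eq:hyp}
\sqrt{K(x,x)}\ge C\,\|x\|_2\,,\qquad d(x,y)\le M\,C\,\|x-y\|_2\qquad\text{for all }x,y\in\R^n\,.
\end{equation}
It forces $M\ge1$, as one sees by letting $\|x\|_2\to\infty$ in
$C\|x\|_2\le\sqrt{K(x,x)}\le\sqrt{K(0,0)}+MC\|x\|_2$.
As usual, statements about zeros refer to the version of $\phi$ with continuous sample paths.\footnote{This convention is implicit in \cite{DKL}. By Kolmogorov's criterion, a process on $\R^n$ has a continuous version if $\E|\phi(x)-\phi(y)|^{n+1}\le c\,\|x-y\|_2^{n+1}$ for some constant $c$. For a Gaussian process this bound follows from \eqref{eq:hyp}.}

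For $x_0\in\R^n$, $r>0$ and a Euclidean unit vector $v$, we put
\begin{equation}
\mathcal{B}^p_r=\left\{x\in\R^n:\|x-x_0\|_p\le r\right\}\,,\qquad
\mathcal{L}_r=\left\{x_0+t\,v:0\le t\le r\right\}\,.
\end{equation}
Throughout, $g_0,g_1,\ldots,g_n$ are independent standard Gaussian variables and $g=(g_1,\ldots,g_n)$. The Gaussian width of a nonempty compact set $T\subset\R^n$ is
\begin{equation}
w(T)=\E\max_{x\in T}\,g\cdot x\,.
\end{equation}
Since $g$ is centered, translating $T$ does not change its width.

\section{Theoretical Results}\label{sec:main}
The following statement contains \cite[Theorem 1]{DKL}, because the radius allowed by \eqref{eq:r1} is at least \eqref{eq:old} for every $n\ge1$.

\begin{thm}[robustness of Gaussian processes]\label{thm:main}
Suppose that the centered Gaussian process $\phi$ satisfies \eqref{eq:hyp}. Fix $x_0\in\R^n$ and $0<\delta<1$.
\begin{enumerate}
\item[(I)] We have $\Prob\left(\exists\,x\in\mathcal{B}^1_r:\phi(x)=0\right)\le\delta$ whenever
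\begin{equation}\label{eq:r1}
0<r\le\frac{\|x_0\|_2\,\delta\sqrt{\pi}}{M\left(2\sqrt{\ln 2n}+2\sqrt{\pi}\right)}\,.
\end{equation}
\item[(II)] For each unit vector $v$, we have $\Prob\left(\exists\,x\in\mathcal{L}_r:\phi(x)=0\right)\le\delta$ whenever
\begin{equation}\label{eq:r2}
0<r\le\frac{\pi\,\|x_0\|_2\,\delta}{2M+\pi}\,.
\end{equation}
\end{enumerate}
\end{thm}

\begin{rem}[optimality]\label{rem:sharp}
For any $M\ge1$, Part I becomes false if the bound in \eqref{eq:r1} is multiplied by a constant $\kappa>1$. Indeed, the process $\phi(x)=g_1x_1+M\sum_{i\ge2}g_ix_i$ satisfies \eqref{eq:hyp} with $C=1$. For $x_0=(1,0,\ldots,0)$, it has a zero in $\mathcal{B}^1_r$ as soon as $|g_1|\le Mr\max_{i\ge2}|g_i|$. Let $r$ be $\kappa$ times the bound in \eqref{eq:r1}, and let $n\to\infty$. Since $\max_{i\ge2}|g_i|/\sqrt{2\ln 2n}\to1$ in probability, the probability of this event tends to
\begin{equation}
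\Prob\left(|g_1|\le\kappa\,\delta\sqrt{\pi/2}\right)=\kappa\,\delta+O(\delta^3)\,,
\end{equation}
which exceeds $\delta$ when $\delta$ is small.
\end{rem}

The link with neural networks is the next result, which plays no role in the proof of Theorem~\ref{thm:main}. It concerns ReLU networks built from convolutional layers, fully connected layers, skip connections and pooling. For completeness, Appendix~\ref{sec:DNN} recalls the model and gives a short proof.

\begin{thm}[{\cite[Theorem 2]{DKL}}]\label{thm:DNN}
The output of an infinitely wide random network satisfies \eqref{eq:hyp} for some $C>0$ with $M=\sqrt{|\I^{(0)}|/|\I^{(L_f)}|}$, where $|\I^{(0)}|$ counts the pixels of the input and $|\I^{(L_f)}|$ counts the pixels that enter the flattening layer.
\end{thm}

\begin{cor}[robustness of random networks]\label{cor:main}
Both parts of Theorem~\ref{thm:main} hold for the output of an infinitely wide random network, with $M=\sqrt{|\I^{(0)}|/|\I^{(L_f)}|}$.
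\end{cor}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We use the following form of Slepian's inequality, which Appendix~\ref{sec:slepian} derives from one integration by parts.

\begin{thm*}[Slepian's inequality \cite{slepian}]
Let $\phi$ and $h$ be centered Gaussian processes with continuous paths on a compact set $T\subset\R^n$. If
\[
\E\,\phi(x)^2=\E\,h(x)^2\qquad\text{and}\qquad
\E\left(\phi(x)-\phi(y)\right)^2\le\E\left(h(x)-h(y)\right)^2
\]
for all $x,y\in T$, then $\Prob(\phi>0\text{ on }T)\ge\Prob(h>0\text{ on }T)$.
\end{thm*}

Both parts of Theorem~\ref{thm:main} are instances of one estimate.

\begin{lem}\label{lem:main}
Assume \eqref{eq:hyp}. Let $T\subset\R^n$ be compact, and let $m\in T$ and $b>0$ satisfy
\begin{equation}\label{eq:margin}
\|x\|_2^2\ge b^2+M^2\,\|x-m\|_2^2\qquad\text{for all }x\in T\,.
\end{equation}
Then
\begin{equation}\label{eq:key}
\Prob\left(\exists\,x\in T:\phi(x)=0\right)\le\sqrt{\frac2\pi}\;\frac{M\,w(T)}{b}\,.
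\end{equation}
\end{lem}

\begin{proof}
For $x\in T$ define
\begin{equation}\label{eq:h}
h(x)=a(x)\,g_0-MC\,g\cdot(x-m)\,,\qquad a(x)=\sqrt{K(x,x)-M^2C^2\,\|x-m\|_2^2}\,.
\end{equation}
By \eqref{eq:hyp} and \eqref{eq:margin}, the function $a$ is well defined, continuous and at least $Cb$. By construction,
\[
\E\,h(x)^2=K(x,x)\,,\qquad
\E\left(h(x)-h(y)\right)^2\ge M^2C^2\,\|x-y\|_2^2\ge d(x,y)^2\,,
\]
so Slepian's inequality applies. The variable $N=\max_{x\in T}g\cdot(x-m)$ is nonnegative, is independent of $g_0$ and has mean $w(T)$. If $g_0>MN/b$, then $h\ge Cb\,g_0-MCN>0$ on $T$. Since the density of $g_0$ is at most $1/\sqrt{2\pi}$,
\[
\Prob(\phi>0\text{ on }T)\ge\Prob(h>0\text{ on }T)\ge\Prob\left(g_0>\frac{MN}{b}\right)\ge\frac12-\frac{M\,w(T)}{b\sqrt{2\pi}}\,.
\]
The disjoint event $\{\phi<0\text{ on }T\}$ has the same probability by symmetry. On either event $\phi$ has no zero in $T$, which gives \eqref{eq:key}.
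\end{proof}

\paragraph{Part I.}
Take $T=\mathcal{B}^1_r$, $m=x_0$ and $b=2Mr\sqrt{\ln 2n}/(\delta\sqrt\pi)$. Condition \eqref{eq:r1} reads $\|x_0\|_2\ge b+2Mr/\delta$. Every $x\in T$ has $\|x-m\|_2\le r$, and since $M\ge1$ it also has $\|x\|_2\ge\|x_0\|_2-r\ge b+Mr$. Hence \eqref{eq:margin} holds. Jensen's inequality gives, for $\lambda>0$,
\[
\mathrm{e}^{\lambda\,\E\|g\|_\infty}\le\sum_{i=1}^n\E\left(\mathrm{e}^{\lambda g_i}+\mathrm{e}^{-\lambda g_i}\right)=2n\,\mathrm{e}^{\lambda^2/2}\,,
\]
and the choice $\lambda=\sqrt{2\ln 2n}$ yields $w(T)=r\,\E\|g\|_\infty\le r\sqrt{2\ln 2n}$. The right-hand side of \eqref{eq:key} is therefore at most $\delta$.

\paragraph{Part II.}
Take $T=\mathcal{L}_r$, $m=x_0+rv/2$ and $b=Mr/(\pi\delta)$. Condition \eqref{eq:r2} reads $\|x_0\|_2\ge2b+r/\delta$. Every $x\in T$ then has $\|x\|_2\ge2b$ and $M\|x-m\|_2\le Mr/2\le\pi b/2$. Hence \eqref{eq:margin} holds, because $4>1+\pi^2/4$. Since $w(T)=r\,\E\max(g\cdot v,0)=r/\sqrt{2\pi}$, the right-hand side of \eqref{eq:key} equals $\delta$. \qed

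\begin{rem}[other norms]\label{rem:p}
For fixed $1<p\le\infty$, Lemma~\ref{lem:main} also removes the logarithms from the $\ell^p$ guarantee of \cite{DKL}. Let $1/p+1/q=1$, $\gamma_q=(\E|g_1|^q)^{1/q}$ and $\rho=r\,n^{1/q}$. On $\mathcal{B}^p_r$ we have $\|x-x_0\|_2\le\|x-x_0\|_1\le\rho$, and $w(\mathcal{B}^p_r)=r\,\E\|g\|_q\le\gamma_q\,\rho$ by Jensen's inequality. Put $b=M\gamma_q\,\rho/\delta$. If
\begin{equation}
0<r\le\frac{\delta\,\|x_0\|_2\;n^{\frac1p-1}}{M\left(\gamma_q+2\right)}\,,
\end{equation}
then $\|x_0\|_2\ge b+2M\rho$. Thus \eqref{eq:margin} holds with $m=x_0$ as in Part I, and $\phi$ has a zero in $\mathcal{B}^p_r$ with probability at most $\delta$.
\end{rem}

\section{Discussion}
The proof explains why a deep random network obeys the same robustness bound as a random linear classifier. Under \eqref{eq:hyp}, the process is at least as likely to keep its sign as the comparison process \eqref{eq:h}, whatever the form of its kernel. The supremum that has to be estimated is then that of a linear function, which over a ball is a dual norm. This is why no chaining is needed, and why the factor $\ln n$ produced by the entropy integral disappears.

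Remark~\ref{rem:sharp} concerns the whole class of processes satisfying \eqref{eq:hyp}, so a particular architecture may be more robust than Corollary~\ref{cor:main} certifies. As in \cite{DKL}, the corollary is a statement about the limiting Gaussian process. It makes no claim about networks of finite width or networks trained by gradient descent.

\appendix

\section{Proof of Slepian's Inequality}\label{sec:slepian}
We reproduce the standard interpolation argument \cite{kahane,LT}. Fix $k$ points of $T$, and let $X,Y\in\R^k$ be the values of $\phi$ and $h$ at these points, realized independently of each other. By hypothesis, $\Delta_{ij}=\E X_iX_j-\E Y_iY_j$ is zero for $i=j$ and nonnegative for $i\ne j$.

For $\epsilon,\eta>0$, let $\chi$ be a smooth nondecreasing function equal to $0$ on $(-\infty,\epsilon-\eta]$ and to $1$ on $[\epsilon,\infty)$. The function $F(z)=\prod_i\chi(z_i)$ has bounded derivatives, and $\partial_i\partial_jF\ge0$ for $i\ne j$. For $0\le t\le\pi/2$, put $Z=X\sin t+Y\cos t$ and $Z'=X\cos t-Y\sin t$. Gaussian integration by parts is the identity $\E[U\,G(Z)]=\sum_j\E[UZ_j]\,\E\,\partial_jG(Z)$, valid when $(U,Z)$ is centered Gaussian and $G$ is smooth with bounded gradient. It gives
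\[
\frac{\mathrm{d}}{\mathrm{d}t}\,\E F(Z)=\sum_i\E\left[Z_i'\,\partial_iF(Z)\right]
=\sin t\,\cos t\,\sum_{i\ne j}\Delta_{ij}\,\E\,\partial_i\partial_jF(Z)\ge0\,.
\]
Hence $\E F(X)\ge\E F(Y)$, and $\eta\to0$ yields $\Prob(\min_iX_i\ge\epsilon)\ge\Prob(\min_iY_i\ge\epsilon)$. Letting the finite set increase to a countable dense subset of $T$, we get $\Prob(\min_T\phi\ge\epsilon)\ge\Prob(\min_Th\ge\epsilon)$ by continuity of the paths. The minima are attained because $T$ is compact, so $\epsilon\to0$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:DNN}}\label{sec:DNN}
An input is an image with $n_C$ channels and pixel set $\I^{(0)}$, so that $n=n_C|\I^{(0)}|$. At infinite width, each channel of layer $l$ is a centered Gaussian process $(\phi^{(l)}_\alpha(x))_{\alpha\in\I^{(l)}}$, and its covariance $K^{(l)}_{\alpha\beta}(x,y)$ obeys the recursions recalled below \cite{yang,DKL}. We take these recursions as the definition of the model. The parameters $\sigma_W>0$ and $\sigma_b\ge0$ and the nonempty convolutional patch $\mathcal{P}$ may vary from layer to layer. Convolutions are periodic, so each shift $\alpha\mapsto\alpha+\gamma$ permutes the pixels. Layer $L_f+1$ is the flattening layer. It and all later layers have a single pixel, and the last layer is the output $\phi$.

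We follow the induction of \cite{DKL}, using the symmetry of the Gaussian law in place of the explicit formula for the ReLU kernel. Put
\[
Q_l(x)=\sum_\alpha\E\,\phi^{(l)}_\alpha(x)^2\,,\qquad
D_l(x,y)=\sum_\alpha\E\left(\phi^{(l)}_\alpha(x)-\phi^{(l)}_\alpha(y)\right)^2\,,\qquad
M_l^2=\frac{|\I^{(0)}|}{|\I^{(\min(l,L_f))}|}\,.
\]
It suffices to find for each layer a constant $c_l>0$ such that
\begin{equation}\label{eq:ind}
Q_l(x)\ge c_l\,\|x\|_2^2\,,\qquad D_l(x,y)\le M_l^2\,c_l\,\|x-y\|_2^2\,,
\end{equation}
since at the last layer this is \eqref{eq:hyp} with $C=\sqrt{c_l}$.

\subsection{Input Layer}
Here $\I^{(1)}=\I^{(0)}$ and
\[
K^{(1)}_{\alpha\beta}(x,y)=\sigma_b^2+\frac{\sigma_W^2}{n_C}\sum_{j=1}^{n_C}\sum_{\gamma\in\mathcal{P}}x_{j,\alpha+\gamma}\,y_{j,\beta+\gamma}\,.
\]
Summing over $\alpha=\beta$ gives \eqref{eq:ind} with $c_1=\sigma_W^2|\mathcal{P}|/n_C$.

\subsection{Nonlinear and Flattening Layers}
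Let $\tau(u)=\max(u,0)$. A nonlinear layer keeps the pixel set, and is fully connected if there is only one pixel. The kernels of a nonlinear layer and of the flattening layer are, respectively,
\[
\sigma_b^2+\sigma_W^2\sum_{\gamma\in\mathcal{P}}\E\,\tau\big(\phi^{(l)}_{\alpha+\gamma}(x)\big)\,\tau\big(\phi^{(l)}_{\beta+\gamma}(y)\big)
\qquad\text{and}\qquad
\sigma_b^2+\sigma_W^2\sum_{\alpha}\E\,\tau\big(\phi^{(l)}_{\alpha}(x)\big)\,\tau\big(\phi^{(l)}_{\alpha}(y)\big)\,.
\]
All real $u,u'$ satisfy $\tau(u)^2+\tau(-u)^2=u^2$ and $|\tau(u)-\tau(u')|+|\tau(-u)-\tau(-u')|=|u-u'|$. A centered Gaussian pair $(u,u')$ has the same law as $(-u,-u')$, so
\[
\E\,\tau(u)^2=\tfrac12\,\E\,u^2\,,\qquad\E\left(\tau(u)-\tau(u')\right)^2\le\tfrac12\,\E\left(u-u'\right)^2\,.
\]
Thus $Q_{l+1}\ge\lambda Q_l$ and $D_{l+1}\le\lambda D_l$, where $\lambda=\sigma_W^2|\mathcal{P}|/2$ for a nonlinear layer and $\lambda=\sigma_W^2/2$ for the flattening layer. As $M_{l+1}=M_l$, we can take $c_{l+1}=\lambda\,c_l$.

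\subsection{Skip Connection}
Here $K^{(l+1)}=K^{(l)}+K^{(l-k)}$, and the three layers have the same pixel set. The number of pixels never increases along the network, so $M_{l+1}=M_l=M_{l-k}$. Both $Q$ and $D$ are linear in the kernel, and we can take $c_{l+1}=c_l+c_{l-k}$.

\subsection{Pooling}
As in \cite[Appendix B]{DKL}, a pooling layer follows a nonlinear convolutional layer, so that $K^{(l)}_{\gamma\gamma'}\ge0$. Its pixels are the cells of a partition of $\I^{(l)}$ into sets of equal size $s$, and
\[
K^{(l+1)}_{\alpha\beta}=\sum_{\gamma\in\alpha,\;\gamma'\in\beta}K^{(l)}_{\gamma\gamma'}\,.
\]
Dropping the terms with $\gamma\ne\gamma'$ gives $Q_{l+1}\ge Q_l$, and the Cauchy--Schwarz inequality gives $D_{l+1}\le s\,D_l$. As $M_{l+1}^2=s\,M_l^2$, we can take $c_{l+1}=c_l$. \qed

\begin{thebibliography}{99}

\bibitem{bartlett}
P.~L. Bartlett, S.~Bubeck and Y.~Cherapanamjeri.
Adversarial examples in multi-layer random ReLU networks.
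In \emph{NeurIPS}, 2021.

\bibitem{cardelli}
L.~Cardelli, M.~Kwiatkowska, L.~Laurenti and A.~Patane.
Robustness guarantees for Bayesian inference with Gaussian processes.
In \emph{AAAI}, 2019. arXiv:1809.06452.

\bibitem{daniely}
A.~Daniely and H.~Schacham.
Most ReLU networks suffer from $\ell^2$ adversarial perturbations.
In \emph{NeurIPS}, 2020.

\bibitem{dembo}
A.~Dembo, B.~Poonen, Q.-M. Shao and O.~Zeitouni.
Random polynomials having few or no real zeros.
\emph{J. Amer. Math. Soc.} 15:857--892, 2002.

\bibitem{DKL}
G.~De~Palma, B.~T. Kiani and S.~Lloyd.
Adversarial robustness guarantees for random deep neural networks.
In \emph{ICML}, PMLR 139:2522--2534, 2021. arXiv:2004.05923.

\bibitem{dirksen}
S.~Dirksen, P.~Finke, P.~Geuchen, D.~St\"oger and F.~Voigtlaender.
Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks.
arXiv:2506.19695.

\bibitem{goodfellow}
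I.~J. Goodfellow, J.~Shlens and C.~Szegedy.
Explaining and harnessing adversarial examples.
In \emph{ICLR}, 2015.

\bibitem{kahane}
J.-P. Kahane.
Une in\'egalit\'e du type de Slepian et Gordon sur les processus gaussiens.
\emph{Israel J. Math.} 55:109--110, 1986.

\bibitem{LT}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem{lee}
J.~Lee, Y.~Bahri, R.~Novak, S.~S. Schoenholz, J.~Pennington and J.~Sohl-Dickstein.
Deep neural networks as Gaussian processes.
In \emph{ICLR}, 2018.

\bibitem{montanari}
A.~Montanari and Y.~Wu.
Adversarial examples in random neural networks with general activations.
arXiv:2203.17209, 2022.

\bibitem{neal}
R.~M. Neal.
\emph{Bayesian Learning for Neural Networks}.
Springer, 1996.

\bibitem{slepian}
D.~Slepian.
The one-sided barrier problem for Gaussian noise.
\emph{Bell System Tech. J.} 41:463--501, 1962.

\bibitem{szegedy}
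C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow and R.~Fergus.
Intriguing properties of neural networks.
In \emph{ICLR}, 2014.

\bibitem{yang}
G.~Yang.
Wide feedforward or recurrent neural networks of any architecture are Gaussian processes.
In \emph{NeurIPS}, 2019.

\end{thebibliography}
\end{document}
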